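# GLOBALLY CONVERGENT RANK-ONE CORRECTIONS FOR VALUE ITERATION IN UNDISCOUNTED MARKOVIAN DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas showed that a linear iteration, corrected along an exact dominant eigenvector, converges at the rate of its subdominant eigenvalue. We obtain such a rate for the nonlinear value iteration of any finite Markovian decision problem in which all policies terminate. No eigenvector is given, the row sums may be unequal, and the optimal policy need not be unique. Our method converges from every starting point, at an asymptotic rate given by the subdominant eigenvalue of an optimal policy. If $H$ bounds the expected time to termination and $\tau$ is a mixing time taken over all sequences of policies, the method reduces its error bound by a factor $\epsilon\le 1/2$ in $O(\tau\log(6H/\tau)\log(1/\epsilon))$ iterations, whatever the number of states. When $\tau\ge 8$, $H/\tau$ is large, $\epsilon\le H^{-2}$, and the number of states is unrestricted, we show that no deterministic method based on evaluations of the value iteration mappings can improve this worst-case bound by more than a factor of the order of its logarithm.

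## 1. INTRODUCTION

Consider the value iteration method $x:=F(x)$, where

$$F_i(x)=\min_{u\in U(i)}\Big\{h_i(u)+\sum_{j=1}^n q_{ij}(u)x_j\Big\},\qquad i=1,\dots,n. \tag{1}$$

The sets $U(i)$ are finite, and the rows $q_i(u)=(q_{i1}(u),\dots,q_{in}(u))$ are nonnegative with sums at most one. The missing probability is that of termination. Besides this Jacobi version we allow the Gauss-Seidel version, in which $x_j$ is replaced by $F_j(x)$ for $j<i$. In either version, fixing a policy $\mu$ gives a mapping $F_\mu(x)=h_\mu+Q_\mu x$. We assume that for some $H\ge2$ and every sequence of policies,

$$e+Q_{\mu_1}e+Q_{\mu_1}Q_{\mu_2}e+\cdots\le He. \tag{2}$$

(Here $e=(1,\dots,1)'$, a prime denotes transposition, $\|\cdot\|$ is the maximum norm, and $\log$ has base 2. The positive and negative parts of a vector $v$ are $v^+$ and $v^-$. Eigenvalues are listed with multiplicity so that $\lambda_1\ge|\lambda_2|\ge\cdots$, with $\lambda_j=0$ for $j>n$.)

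For the mapping (1), Eq. (2) says that the expected time to termination is at most $H$. Such an $H$ exists exactly when every stationary policy terminates with probability one [BeT91]. Discounted and discounted Markov renewal problems are special cases.

Let $x^*$ and $x_\mu$ be the fixed points of $F$ and $F_\mu$. We call $\mu$ *greedy at* $x$ if $F_\mu(x)=F(x)$, and *optimal* if $x_\mu=x^*$. An *evaluation* is one application of $F$, which also yields a greedy policy, or one application of some $F_\mu$. Ordinary value iteration may need order $H\log(1/\epsilon)$ evaluations to reduce the error by a factor $\epsilon$, even when $n=1$.

If all row sums are equal, then $e$ is a dominant eigenvector for every policy, and MacQueen's bounds [McQ66] remove its effect. With a unique optimal policy, the remaining error decays at the subdominant rate of that policy; see Morton and Wecker [MoW77] and the deflated value iteration of Lee, Rakhsha, Ryu, and Farahmand [LRR25, Theorem 4.1]. A related correction is studied in [KOM25]. Without uniqueness, Lee [Lee26] bounds the rate by a joint spectral radius of the policy matrices taken modulo $e$. These results on optimization depend on the identity $F(x+ce)=F(x)+\alpha ce$, where $\alpha$ is the discount factor. That identity generally fails for stochastic shortest path problems, Markov renewal problems, and Gauss-Seidel iterations.

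For such problems, Bertsekas [Ber95] proposed the iteration $x:=F(x+\gamma d)$, with $\gamma$ chosen to minimize a residual. His Prop. 1 shows that if $F$ is linear and $d$ is an exact dominant eigenvector, the rate is $|\lambda_2|$. For the nonlinear mapping (1) he suggested a two-phase scheme with heuristic switching rules. The difficulty is that each policy has its own eigenvector, so a long step that is right for one policy can be far off for the next.

The purpose of this paper is to give a two-phase method that provably attains the subdominant rate for the mapping (1), and to determine, up to a logarithmic factor, how much acceleration can be guaranteed in finite time.

For the latter we need a measure of mixing that refers to no common eigenvector. For a matrix $P$, let

$$\omega(P)=\max_{i<j}\ \sum_{a<b}|p_{ia}p_{jb}-p_{ib}p_{ja}|,$$

with $\omega(P)=0$ if $n=1$. This is the norm of the second compound matrix $P^{(2)}$, whose entries are the $2\times2$ minors of $P$. Define

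$$\omega_k=\max_{\mu_1,\dots,\mu_k}\omega(Q_{\mu_1}\cdots Q_{\mu_k}),\qquad \tau=\min\{k\ge1\mid\omega_k\le1/2\}.$$

We call $\tau$ the *mixing time*. For a single policy, $\omega_k^{1/k}\to\lambda_1|\lambda_2|$. For a stochastic matrix, $\omega(P)$ lies between Dobrushin's ergodic coefficient and twice that coefficient. We will see that $\tau\le\sqrt2H$ always, while $\tau$ may stay bounded as $H\to\infty$.

The method maintains a pair $(x,\Delta)$ with $\|x-x^*\|\le\Delta$, and stops if $\Delta=0$. It starts in phase one from any $x$ and any valid bound $\Delta_0$, for example $\Delta_0=H\|F(x)-x\|$. It uses $H$ but not $\tau$.

**Phase one.** For $k=1,2,4,8,\dots$, compute

$$v=F^{2k}(x)-F^k(x),\qquad \alpha=\min\Big\{\Delta,\frac Hk\|v^+\|\Big\},\qquad \beta=\min\Big\{\Delta,\frac Hk\|v^-\|\Big\}.$$

At the first $k$ for which $\alpha+\beta\le4\Delta/3$, set

$$x:=F^{2k}(x)+\frac{\alpha-\beta}2\,e,\qquad \Delta:=\frac{\alpha+\beta}2. \tag{3}$$

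This is one *step*. Repeat steps until $\Delta$ is at most $1/H$ times its value at the start of the phase, and then go to phase two.

**Phase two.** Let $(\bar x,\bar\Delta)$ be the pair on entry, and let $\mu$ be greedy at $\bar x$. Iterate $F_\mu$, and write $d_k=F_\mu^{k+1}(\bar x)-F_\mu^k(\bar x)$. For $k=1,4,9,16,\dots$, let $d=d_k$ and $z=d_{k+1}=Q_\mu d$. Choose $i$ to maximize $|d_i-z_i|$, where the subscript $i$ denotes a component, and set

$$\gamma=\frac{d_i}{d_i-z_i},\qquad y=F_\mu^{k+1}(\bar x)+\gamma z,\qquad \rho=\|d-\gamma(d-z)\|, \tag{4}$$

with $\gamma=0$ if $d=0$. Evaluate $F(y)$. If $H\|F(y)-y\|<\Delta$, replace $(x,\Delta)$ by $(y,H\|F(y)-y\|)$. Continue with the next $k$ if

$$\|F(y)-y\|\le2H\rho, \tag{5}$$

and otherwise return to phase one.

The method stores a fixed number of vectors, and its extra work is $O(n)$ per evaluation.

Several ingredients come from earlier work. The bounds behind Eq. (3) are of the type introduced by MacQueen and extended by Porteus [Por75]. Guessing a value and checking the guess from the sign of a residual appears in [HaK20], and is combined with bisection in [CJS25], where the complexity bounds involve the number of states and the smallest transition probability. Equation (4) is Bertsekas's correction with $d$ refreshed and the maximum norm in place of the Euclidean norm. It is a form of reduced rank extrapolation, whose asymptotic rate for linear iterations is known [Sid86]. Compound matrices are a standard tool in stability theory [Mul90].

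Our main observation is that mixing forces the residual $v$ to be nearly of one sign, even if the policy changes at every iteration. This sign locates $x^*$ well enough for a bisection along $e$, although $e$ is not an eigenvector. The test (5) then lets an optimal policy keep phase two forever, and removes any other policy at a cost that can be accounted for.

Section 2 proves the resulting bounds. Section 3 gives a multiple-rank version and shows how to compute $H$. Section 4 proves a nearly matching lower bound.

We do not treat problems with nonterminating policies. Unlike Prop. 1 of [Ber95], our results require nonnegative matrices. The finite-time bound gives no acceleration when $\tau$ is of order $H$, and the method has not been tested numerically.

## 2. MAIN RESULT

**Proposition 1:** Let $F$ be the Jacobi or Gauss-Seidel mapping of Eq. (1), let Eq. (2) hold, and let

$$m=\tau\big\lceil2\log(6H/\tau)\big\rceil.$$

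(a) The method always satisfies $\|x-x^*\|\le\Delta$. For every $\epsilon\in(0,\Delta_0)$, it attains $\Delta\le\epsilon$ within

$$m\big(4+30\log(\Delta_0/\epsilon)\big)$$

evaluations.

(b) Unless it stops at $x^*$, the method eventually enters phase two with an optimal policy $\mu$ and never leaves. For every $s>|\lambda_2(Q_\mu)|$ there is a $c>0$ such that $\Delta\le cs^N$ after $N$ evaluations, for all $N$.

We first record some properties of $\omega$. Let $x\wedge y$ be the vector with components $x_iy_j-x_jy_i$, $i<j$. The Cauchy-Binet formula gives $(AB)^{(2)}=A^{(2)}B^{(2)}$ and $Px\wedge Py=P^{(2)}(x\wedge y)$. Hence

$$\omega(AB)\le\omega(A)\omega(B),\qquad \|Px\wedge Py\|\le\omega(P)\|x\wedge y\|. \tag{6}$$

Let $P\ge0$, fix $i<j$, and put $c_a=\min\{p_{ia},p_{ja}\}$. Both $p_{ia}p_{jb}$ and $p_{ib}p_{ja}$ are at least $c_ac_b$. Their difference is therefore at most $p_{ia}p_{jb}+p_{ib}p_{ja}-2c_ac_b$ in absolute value. Summing, we obtain

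$$\sum_{a<b}|p_{ia}p_{jb}-p_{ib}p_{ja}|\le\Big(\sum_ap_{ia}\Big)\Big(\sum_ap_{ja}\Big)-\Big(\sum_ac_a\Big)^2. \tag{7}$$

In particular, $\omega(P)\le\|P\|^2$. The terms of the series (2) are nonincreasing, so a product of $k$ policy matrices has norm at most $H/(k+1)$. It follows that

$$\tau\le\sqrt2H,\qquad m\ge5\tau,\qquad \omega_k\le2^{-\lfloor k/\tau\rfloor}. \tag{8}$$

**Lemma 1:** For all $x,y$ and $k\ge1$, there is a matrix $P\ge0$ such that

$$F^k(x)-F^k(y)=P(x-y),\qquad Pe\le e,\qquad \omega(P)\le\omega_k,\qquad \sum_{j\ge1}P^je\le\frac Hk\,e.$$

Moreover, $F$ has a unique fixed point $x^*$, and

$$\|x-x^*\|\le H\|F(x)-x\|,\qquad \|x-x_\mu\|\le H\|F_\mu(x)-x\|. \tag{9}$$

**Proof:** In the Jacobi version, $F_i(x)-F_i(y)$ lies between the least and the greatest of the numbers $q_i(u)(x-y)$. It therefore equals $\bar q_i(x-y)$ for some convex combination $\bar q_i$ of the rows $q_i(u)$. In the Gauss-Seidel version, the same argument applies to each of the $n$ updates in a sweep. In both cases $F(x)-F(y)=\bar Q(x-y)$, where $\bar Q$ is formed from the rows $\bar q_i$ in the way that $Q_\mu$ is formed from the rows $q_i(\mu(i))$.

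The entries of $Q_\mu$ and $Q_\mu^{(2)}$ are affine in each of these rows separately. This is clear for the Jacobi version. For the Gauss-Seidel version it follows from the Cauchy-Binet formula, since $Q_\mu$ is a product of $n$ matrices, the $i$th being the identity with row $i$ replaced by $q_i(\mu(i))$. Thus

$$\bar Q=E\{Q_\mu\},\qquad \bar Q^{(2)}=E\{Q_\mu^{(2)}\}$$

for a random policy $\mu$ with independent components.

Applying this $k$ times gives $P$ as a product of $k$ such matrices. Taking the random policies independent, we see that $\omega(P)\le\omega_k$, and that Eq. (2) holds for any sequence of matrices of the type $\bar Q$.

Apply Eq. (2) to the periodic sequence formed by the factors of $P$. The terms are nonincreasing, so $kP^je$ is at most the sum of the terms with $(j-1)k+1,\dots,jk$ factors. Summing over $j$ gives the bound on $\sum_jP^je$.

For $k>H$ this bound makes $F^k$ a contraction, so $x^*$ exists and is unique. Finally, $x-F(x)=(I-\bar Q)(x-x^*)$ for some $\bar Q$, and $\|(I-\bar Q)^{-1}\|\le H$. The same holds for $F_\mu$, which proves Eq. (9). **Q.E.D.**

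**Lemma 2:** If $P\ge0$ and $v=Pu$, then $\|v^+\|\,\|v^-\|\le\omega(P)\|u\|^2$.

**Proof:** We may assume that $\|u\|=1$ and that $v_i>0>v_j$ for some $i,j$. Let $c=Pe$, so that $c\ge|v|$ componentwise. By Eq. (6),

$$2v_i|v_j|\le v_ic_j-v_jc_i\le\|Pu\wedge Pe\|\le\omega(P)\|u\wedge e\|\le2\omega(P).$$

Maximize over $i$ and $j$. **Q.E.D.**

**Proof of Prop. 1:** (a) Consider a step of phase one. Lemma 1, applied to $x^*$ and $F^k(x)$, gives

$$x^*-F^{2k}(x)=P\big(x^*-F^k(x)\big)=P\big(x^*-F^{2k}(x)\big)+Pv.$$

Hence $x^*-F^{2k}(x)=\sum_{j\ge1}P^jv$. Since $F$ is nonexpansive, we also have $\|x^*-F^{2k}(x)\|\le\Delta$. Therefore

$$-\beta e\le x^*-F^{2k}(x)\le\alpha e,$$

and the update (3) preserves the inequality $\|x-x^*\|\le\Delta$. By Eq. (9), so do the updates of phase two.

Next apply Lemma 1 to $F^k(x)$ and $x$, and use Lemma 2. We obtain

$$\min\{\|v^+\|,\|v^-\|\}\le\omega_k^{1/2}\|F^k(x)-x\|\le2\omega_k^{1/2}\Delta. \tag{10}$$

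For $k\ge m$, Eq. (8) gives $\omega_k^{1/2}\le\tau/(6H)$ and $k\ge\tau$. Then $\min\{\alpha,\beta\}\le\Delta/3$, so $\alpha+\beta\le4\Delta/3$. A step thus ends with $k<2m$. It uses fewer than $4m$ evaluations and multiplies $\Delta$ by at most $2/3$.

Now consider phase two. If $d=0$, then $\rho=0$ and the bounds on $\rho$ below are trivial. Otherwise $\|d-z\|\ge\|d\|/H>0$. With $i$ as in Eq. (4), for any scalar $\gamma'$ we have

$$|\gamma-\gamma'|\,\|d-z\|=|d_i-\gamma'(d_i-z_i)|\le\|d-\gamma'(d-z)\|.$$

The triangle inequality then yields

$$\rho\le2\min_{\gamma'}\|d-\gamma'(d-z)\|\le2\|d\|. \tag{11}$$

The $j$th component of $d-\gamma(d-z)$ is $(d_iz_j-d_jz_i)/(d_i-z_i)$, so we also have $\rho\le H\|d\wedge z\|/\|d\|$.

Multiply these two bounds. The vectors $d$ and $z$ are the images under $Q_\mu^k$ of the first two residuals of the phase, each of which has norm at most $2\bar\Delta$. By Eq. (6),

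$$\rho^2\le2H\|d\wedge z\|\le16H\omega_k\bar\Delta^2. \tag{12}$$

If the test (5) is passed at $k$, the current bound therefore satisfies

$$\Delta\le2H^2\rho\le8H^{5/2}\,2^{(1-k/\tau)/2}\,\bar\Delta. \tag{13}$$

Since $\log H\ge1$, this implies

$$k\le\tau\big(12\log H+2\log(\bar\Delta/\Delta)\big).$$

The phase uses 4 evaluations up to and including its first test. If the test at $k=j^2$ is passed, it uses $j^2+3j+4\le8k$ evaluations up to and including the next one. So the number of evaluations up to and including any given test is at most

$$\tau\big(96\log H+16\log(\bar\Delta/\Delta)\big), \tag{14}$$

where $\Delta$ is the bound held just before that test.

Let $\Lambda=\log(\Delta_0/\epsilon)$, and count evaluations until the first update that gives $\Delta\le\epsilon$. There are at most $1+\Lambda/\log(3/2)$ steps of phase one, and they cost at most $4m+7m\Lambda$.

Each entry into phase two follows a phase one that divided $\Delta$ by at least $H$. There are thus at most $\Lambda/\log H$ entries. Since $\Delta$ never increases, the terms $\log(\bar\Delta/\Delta)$ in Eq. (14) add up to at most $\Lambda$. The total cost of phase two is at most $112\tau\Lambda\le23m\Lambda$. Adding the two costs proves (a).

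(b) The point $\hat y=F_\mu^k(\bar x)+\gamma d$ satisfies $F_\mu(\hat y)=y$ and $\|F_\mu(\hat y)-\hat y\|=\rho$. By Eq. (9) and nonexpansiveness,

$$\|y-x_\mu\|\le H\rho.$$

If $\mu$ is optimal, then $\|F(y)-y\|\le2\|y-x^*\|\le2H\rho$, so the test (5) is always passed.

Conversely, suppose the test is always passed. Then $\|y-x^*\|\le2H^2\rho$, and $\rho\to0$ by Eq. (12). Hence $x_\mu=x^*$. A phase two with a nonoptimal policy must therefore end.

If $\mu$ is greedy at $\bar x$, then

$$\|F_\mu(x^*)-x^*\|\le\|F_\mu(x^*)-F_\mu(\bar x)\|+\|F(\bar x)-F(x^*)\|\le2\bar\Delta.$$

There are finitely many policies, and $\Delta\to0$ by part (a). So eventually phase two is entered with an optimal policy, and it is never left.

By the Perron-Frobenius theorem, the spectral radius $\lambda_1<1$ of $Q_\mu$ is an eigenvalue. Taking $\gamma'=1/(1-\lambda_1)$ in Eq. (11) gives

$$\rho\le\frac{2\|(Q_\mu-\lambda_1I)Q_\mu^k\|}{1-\lambda_1}\,2\bar\Delta.$$

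The right-hand side is $O(s^k)$ for every $s>|\lambda_2|$. Indeed, if $\lambda_1$ is algebraically simple, the factor $Q_\mu-\lambda_1I$ annihilates its eigenspace, and otherwise $|\lambda_2|=\lambda_1$.

After $N$ evaluations, the last test has index $k=N-O(\sqrt N)$, and $\Delta\le2H^2\rho$. Since $s>|\lambda_2|$ is arbitrary, (b) follows. **Q.E.D.**

Since $m=O(H)$, part (a) is never worse in order than the worst-case bound for ordinary value iteration, and it can be exponentially better in its dependence on $H$. For example, suppose that in the Jacobi version

$$\sum_a\min\{q_{ia}(u),q_{ja}(u')\}\ge\delta>0$$

for all $i\ne j$ and all controls $u,u'$. Then Eq. (7) gives $\tau\le\lceil\delta^{-2}\rceil$, so $m=O(\log H)$ for fixed $\delta$.

The proof does not use the concavity of $F$. It applies without change when the minimum in Eq. (1) is replaced by a minimax over finite sets. The pairs of controls then take the place of the controls in the definitions of $H$, $\tau$, and greedy and optimal policies.

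## 3. A MULTIDIMENSIONAL VERSION AND THE COMPUTATION OF $H$

Fix $r\ge1$. In phase two, let $D$ have as columns those of the residuals $d_k,\dots,d_{k-r+1}$ whose index is nonnegative. The matrix $Z=Q_\mu D$ is available without further evaluations. Replace Eq. (4) by

$$\rho=\min_\gamma\|d_k-(D-Z)\gamma\|,\qquad y=F_\mu^{k+1}(\bar x)+Z\gamma,$$

where the vector $\gamma$ attains the minimum. This is a linear program with at most $r+1$ variables.

**Proposition 2:** With this modification, Prop. 1 remains true, and part (b) holds for every $s>|\lambda_{r+1}(Q_\mu)|$.

**Proof:** Since $d_k$ is a column of $D$, the new $\rho$ is no larger than the one in Eq. (4). Also, $y=F_\mu(\hat y)$ for the point $\hat y=F_\mu^k(\bar x)+D\gamma$, whose residual has norm $\rho$. The proof of Prop. 1 therefore applies.

For $k\ge r$, the vectors $d_k-(D-Z)\gamma$ are exactly the vectors $p(Q_\mu)d_{k-r+1}$, where $p$ is a real polynomial of degree at most $r$ with $p(1)=1$. Take

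$$p(t)=\prod_{j:\,|\lambda_j|>|\lambda_{r+1}|}\frac{t-\lambda_j}{1-\lambda_j}.$$

This polynomial is real, and $p(Q_\mu)$ annihilates the generalized eigenspaces of the eigenvalues in the product. Hence $\rho=O(s^k)$. **Q.E.D.**

The rate $|\lambda_{r+1}|$ is obtained in [LRR25] for the evaluation of one policy. Proposition 2 gives it for optimization.

We next show that $H$ need not be known beforehand. Let $H^*\ge1$ be the least constant for which the inequalities (2) hold, and let

$$G(x)=e+\max_\mu Q_\mu x,$$

with the maximum taken componentwise. Evaluating $G$ takes one sweep over the states, as does evaluating $F$.

**Proposition 3:** If $H^*<\infty$, a number $H\ge2$ with $H^*\le H\le3H^*$ can be computed with $O(\tau\log^2(2H^*))$ evaluations of $G$, without knowledge of $\tau$ or $H^*$.

**Proof:** Lemma 1 holds for $G$ with the same proof. Its fixed point $T=\lim_kG^k(0)$ is the componentwise supremum of the series (2), so $\|T\|=H^*$.

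For $B=2,4,16,256,\dots$, start from $(x,\Delta)=(0,B)$. Apply steps of phase one to $G$, with $B$ in place of $H$, until $\Delta\le1/4$. Abandon this $B$ if at any tested $k$ we find $\|G^k(x)-x\|>2\Delta$. If $\Delta\le1/4$ is reached and $\|G(x)-x\|\le1/2$, return $H=\max\{2,2\|x\|\}$. Otherwise go to the next $B$.

When a value is returned, we have $G(2x)\le2x$ and $G(2x/3)\ge2x/3$. Iterating the monotone mapping $G$ gives $2x/3\le T\le2x$. Hence $H^*\le H\le3H^*$.

If $B\ge H^*$, the bounds $\Delta$ are valid, so a value is returned. The last $B$ is thus at most $\max\{2,(H^*)^2\}$.

For any $B$, Eq. (10) holds unless $B$ is abandoned. A step then ends at or before the first tested $k\ge\tau\lceil2\log(6B)\rceil$, and there are $O(\log B)$ steps. The costs $O(\tau\log^2B)$ add up to the stated bound. **Q.E.D.**

## 4. A LOWER BOUND FOR STOCHASTIC SHORTEST PATHS

Take $\Delta_0=1$. For a single policy, Eq. (13) shows that phase two alone reaches accuracy $\epsilon$ in $O(\tau\log(H/\epsilon))$ evaluations. MacQueen's bounds achieve the same order for the Jacobi version with equal row sums, by the comparison of $\omega$ with Dobrushin's coefficient. In Prop. 1(a), on the other hand, the two logarithms are multiplied. We now show that when optimization and unequal row sums occur together, this product is nearly unavoidable.

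We consider deterministic methods that know $n$, bounds on the mixing time and on the expected time to termination, and the fact that $\|x^*\|\le1$. They have access to the problem only through evaluations of two kinds:

(1) Submit $x$, and receive $F(x)$ and a greedy policy.

(2) Submit $x$ and a policy $\mu$ received earlier, and receive $F_\mu(x)$.

Memory and all other computation are free. The methods of Props. 1 and 2 belong to this class. In the problems below, the controls at a state are labeled by their termination probabilities, and ties are resolved in favor of the largest label. The proof uses the resisting oracle technique of Nemirovsky and Yudin [NeY83].

**Proposition 4:** Let $\tau\ge8$, $L\ge\tau$, and $K\ge1$ be integers. There is an $n$ with the following property. For every method as above that makes at most $KL$ evaluations, there is an $n$-state problem of the form (1) such that:

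(a) Its mixing time is at most $\tau$, Eq. (2) holds with $H=5\tau\exp(8L/\tau)$, and $\|x^*\|\le1$.

(b) The output of the method differs from $x^*$ by more than $\big(12K(L+1)\big)^{-K}$.

**Proof:** *The problems.* Let $\sigma=1-4/\tau$ and $R=L+1$. There are levels $S_1,\dots,S_L$, each with $(2^LR)^K$ states, and one further state $0$, called the hub. We write $S_{L+1}=\{0\}$. Let

$$F_i(x)=x_0+\psi_i(x_0),\qquad i\in S_1,$$

$$F_i(x)=(1-\sigma)x_0+\sigma p_i'x,\qquad i\in S_l,\quad 2\le l\le L+1.$$

Here $p_i$ is a probability vector supported on $S_{l-1}$. Each $\psi_i$ is concave and piecewise linear, with slopes in $[-1/8,-1/16]$ and a root in $[-1/2,1/2]$. Each of its finitely many pieces is a control, which terminates with probability between $1/16$ and $1/8$ and otherwise leads to the hub. States outside $S_1$ have one control.

From any state, the chain moves to the hub with probability at least $1-\sigma$. The expected time until the next visit to the hub or termination is thus at most $\tau/4$. An excursion from the hub ends in termination with probability at least $\sigma^L/16$. So, under any sequence of policies, the expected time to termination is at most

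$$\frac\tau4(1+16\sigma^{-L})\le5\tau\exp(8L/\tau).$$

To bound the mixing time, run two copies of the chain for $\tau$ steps under the same policies. At each step let a common coin send both to the hub with probability $1-\sigma$, and let them move together once they meet. Visits to $S_1$ are more than $L\ge\tau$ steps apart, so each copy terminates with probability at most $1/8$. With probability at least

$$1-\sigma^\tau-\tfrac14\ge\tfrac34-\exp(-4)>0.73,$$

both copies survive and end in the same state. By Eq. (7), $\omega_\tau\le1-0.73^2<1/2$.

Suppose that a set $C$ of states contains the hub, that $p_i$ is supported on $C$ for $i\in C\setminus S_1$, and that $\psi_i=\psi$ for $i\in C\cap S_1$. Induction on $l$ gives

$$x_i^*-x_0^*=\sigma^{l-1}\psi(x_0^*),\qquad i\in C\cap S_l.$$

Taking $i=0$, we obtain

$$\psi(x_0^*)=0. \tag{15}$$

Then $|x_0^*|\le1/2$ and $|\psi_i(x_0^*)|\le1/8$ for all $i\in S_1$, so $\|x^*\|\le1$. The problems constructed below have such a set $C$, and therefore satisfy (a).

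*The functions.* We maintain a function $\psi$ with root $c$, together with a *window* $W=[c-w,c+w]$. Within $W$, the slope of $\psi$ is $-a$ to the left of $c$ and $-b$ to the right. Initially,

$$\psi(t)=\min\{-t/16,-t/8\},\qquad c=0,\qquad w=1/2.$$

For $r=1,\dots,R$, let $\xi_r=rw/(4KR)$. The *refinement* $\psi^r$ agrees with $\psi$ outside the interior of $W$, vanishes at $c-\xi_r$, and is linear on $[c-w,c-\xi_r]$ and on $[c-\xi_r,c+w]$. Its slopes on these two intervals are $-a_r$ and $-b_r$, where

$$a_r=\frac a{1-\xi_r/w},\qquad b_r=\frac b{1+\xi_r/w}.$$

Thus $b_r/a_r\ge(1-1/(2K))\,b/a$. The ratio starts at 2, so it remains at least 1 through $K$ successive refinements. Consequently $a\le a_r\le b_r\le b$, and every refinement is concave with slopes in the required range.

The window of $\psi^r$ has center $c-\xi_r$ and radius $w/(12KR)$. These $R$ windows are disjoint and lie in $W$.

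*The answers.* We may assume that exactly $KL$ evaluations are made. Divide them into $K$ stages of $L$ evaluations each. We will ensure that, at the start of a stage, no vector $x$ submitted so far has $x_0\in W$.

A *block* is a set $B$ of states in one level, together with a probability vector $p_B$ that vanishes outside $B$. Each of the levels $1,\dots,L$ has a collection of disjoint *live* blocks, initially its singletons. The hub and the states in live blocks are called live. The data $p_i$ or $\psi_i$ of every other state are permanently fixed, and determine its answers.

Given $x$ and an even number of blocks, we *halve* them as follows. Choose $\nu$ so that the blocks split into two equal groups, with $p_B'x\le\nu$ in one and $p_B'x\ge\nu$ in the other. Pair the blocks across the groups. Replace each pair by its union, equipped with a convex combination $p$ of the two vectors such that $p'x=\nu$. We call $\nu$ the *reading*.

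During a stage, the levels are given colors $1,\dots,R$, one level at a time. When $x$ is submitted at the $k$th evaluation of the stage, we do the following:

(i) At each level $l<k$, halve the live blocks of each color separately. At each level $l$ with $k\le l\le L$, halve all live blocks together.

(ii) Divide the live blocks of level $k$ equally among the $R$ colors.

(iii) At a live state of $S_1$ with color $r$, answer according to $\psi^r$. For an evaluation of the second kind, use the piece specified by the submitted policy.

(iv) At a live state of $S_l$ with $l\ge2$, answer $(1-\sigma)x_0+\sigma\nu$. Here $\nu$ is the reading at level $l-1$ for the state's own color if $l\le k$, and the common reading at that level if $l>k$.

These operations maintain two consistency properties.

First, all answers given so far at a live state of $S_1$ with color $r$ agree with $\psi_i=\psi^r$. This includes the controls reported in earlier stages, because $\psi^r=\psi$ in a neighborhood of every earlier value of $x_0$.

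Second, all answers given so far at a live state $i\in S_l$, $l\ge2$, agree with $p_i=p_B$ for every live block $B$ of level $l-1$ that has the color of $i$. If $i$ has no color, they agree for every live block of that level. Indeed, halving forms convex combinations of blocks that were already consistent with the earlier answers, and it makes them consistent with the new one. Coloring only restricts the choice of $B$.

At the end of any stage but the last, at most $L$ of the $R=L+1$ new windows contain a submitted value of $x_0$. Choose an $r$ whose window contains none. Fix the data of all states of the other colors in any way allowed by the two consistency properties; these states cease to be live. Then erase the colors, and replace $\psi$ and $W$ by $\psi^r$ and its window. The consistency properties and the condition on $W$ are preserved.

A stage divides the number of live blocks in each level by $2^LR$. The initial number $(2^LR)^K$ therefore permits all the required divisions.

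At the end of the last stage, fix the data of all colored states consistently. The hub has no color, so we may take $p_0=p_B$ for a live block of level $L$ of any color $r$ without changing any answer. The hub and the states of color $r$ then form a set $C$ as above, and Eq. (15) gives $x_0^*=c-\xi_r$.

In this stage $w=\frac12(12KR)^{-(K-1)}$. The choices $r=1$ and $r=R$ thus give values of $x_0^*$ that differ by

$$\tfrac32(R-1)(12KR)^{-K}.$$

The method has the same output for both problems. For one of them, its error exceeds $(12KR)^{-K}$. **Q.E.D.**

To compare Props. 1 and 4, let $\tau\ge8$ be an integer, let $H\ge5\tau\exp(8)$, and let $\epsilon\le H^{-2}$. Put

$$L=\Big\lfloor\frac\tau8\ln\frac H{5\tau}\Big\rfloor,\qquad K=\bigg\lfloor\frac{\ln(1/\epsilon)}{\ln\big(12(L+1)\ln(1/\epsilon)\big)}\bigg\rfloor.$$

Then $L\ge\tau$, and $L$ is within a constant factor of $m$. Since $12(L+1)\le H$, we have $K\ge1$. Since $K\le\ln(1/\epsilon)$, we also have $(12K(L+1))^{-K}\ge\epsilon$.

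Let $N^*$ be the least number of evaluations with which a deterministic method can guarantee accuracy $\epsilon$, for every $n$, on problems with mixing time at most $\tau$, bound $H$ in Eq. (2), and $\|x^*\|\le1$. Propositions 1 and 4 give absolute constants $c_1,c_2>0$ such that

$$c_1\,\frac{m\log(1/\epsilon)}{\log\big(m\log(1/\epsilon)\big)}\ \le\ N^*\ \le\ c_2\,m\log(1/\epsilon).$$

For fixed $\tau$ and $\epsilon=H^{-2}$, the lower bound is of order $(\log H)^2/\log\log H$, whereas order $\log H$ suffices for a single policy or for equal row sums. Thus the finite-time guarantee of MacQueen's bounds cannot be extended in full to stochastic shortest path problems, although by Prop. 1(b) the asymptotic subdominant rate can. The logarithmic gap between the two bounds remains open, as does the corresponding lower bound for randomized methods.

## REFERENCES

[Ber95] Bertsekas, D. P., "Generic Rank-One Corrections for Value Iteration in Markovian Decision Problems," Operations Research Letters, Vol. 17, 1995, pp. 111-119.

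[BeT91] Bertsekas, D. P., and Tsitsiklis, J. N., "An Analysis of Stochastic Shortest Path Problems," Mathematics of Operations Research, Vol. 16, 1991, pp. 580-595.

[CJS25] Chatterjee, K., JafariRaviz, M., Saona, R., and Svoboda, J., "Value Iteration with Guessing for Markov Chains and Markov Decision Processes," arXiv:2505.06769, 2025.

[HaK20] Hartmanns, A., and Kaminski, B. L., "Optimistic Value Iteration," Computer Aided Verification, 2020; arXiv:1910.01100.

[KOM25] Kolarijani, A. S., Ok, T., Mohajerin Esfahani, P., and Kolarijani, M. A. S., "Rank-One Modified Value Iteration," arXiv:2505.01828, 2025.

[Lee26] Lee, D., "Switching-Geometry Analysis of Deflated Q-Value Iteration," arXiv:2605.10811, 2026.

[LRR25] Lee, J., Rakhsha, A., Ryu, E. K., and Farahmand, A.-m., "Deflated Dynamics Value Iteration," Transactions on Machine Learning Research, 2025; arXiv:2407.10454.

[McQ66] MacQueen, J., "A Modified Dynamic Programming Method for Markovian Decision Problems," J. Math. Anal. and Appl., Vol. 14, 1966, pp. 38-43.

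[MoW77] Morton, T. E., and Wecker, W. E., "Discounting, Ergodicity and Convergence for Markov Decision Processes," Management Sci., Vol. 23, 1977, pp. 890-900.

[Mul90] Muldowney, J. S., "Compound Matrices and Ordinary Differential Equations," Rocky Mountain J. Math., Vol. 20, 1990, pp. 857-872.

[NeY83] Nemirovsky, A. S., and Yudin, D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, N.Y., 1983.

[Por75] Porteus, E., "Bounds and Transformations for Discounted Finite Markov Decision Chains," Operations Res., Vol. 23, 1975, pp. 761-784.

[Sid86] Sidi, A., "Convergence and Stability Properties of Minimal Polynomial and Reduced Rank Extrapolation Algorithms," SIAM J. Numer. Anal., Vol. 23, 1986, pp. 197-209.
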